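# Selective Egress Filtering for ISPs with Private Adoption Costs: Need for Mandates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Filtering outgoing attacks invites free-riding, which has been taken as a reason to regulate Internet service providers (ISPs) as well as their firewalls. We study firewalls whose outgoing inspection rate can be set per destination. The network is arbitrary, attacks do not propagate, adoption is observable, and firewalls work at least as well inbound as outbound. Attack rates and concave loss functions are known, but adoption costs are private. We construct a truthful, voluntary, polynomial-time mechanism that uses no money. Its social cost is at most twice that of the best deployment among the ISPs that would buy the firewall if nobody else filtered. It is also at most $1+\beta$ times the unrestricted optimum, where $\beta\ge1$ is an explicit externality ratio of the network. Already for perfect firewalls, no truthful mechanism without money improves either factor in the worst case, even if it randomizes and can mandate adoption.

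## I. Introduction

An ISP that filters its outgoing traffic protects other networks and weakens their reason to protect themselves. Khouzani, Sen and Shroff [1] analyzed this conflict for identical ISPs. They found that regulating the level of outgoing protection can leave equilibrium welfare unchanged, and suggested that efficient regulation must reach the ISPs too. They left heterogeneous ISPs for future work.

Heterogeneity changes the regulator's task. It must decide *which* ISPs should adopt, and the answer depends on costs that only the ISPs know. We ask how well this can be done by regulating the firewall alone. Our instrument is the fraction of the traffic to each destination that a firewall inspects. Traffic left uninspected then serves as a price, and all the damage it causes is counted in the social cost.

We keep the non-propagating attacks and the firewall parameters of [1]. We allow any known attack matrix and any known concave losses, and assume that adoption is observable. The main findings are as follows.

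- Fixed inspection levels that ignore the destination can be arbitrarily inefficient in every equilibrium, even if they are chosen with full knowledge of the costs (Theorem II.1).
- Call an ISP *willing* if it would buy the firewall when nobody else filters. On every network, a truthful and voluntary mechanism without money comes within a factor **2** of the best deployment among willing ISPs (Theorem III.1).
- The same mechanism comes within a factor $\mathbf{1+\beta}$ of the unrestricted optimum. For linear losses and non-cooperating firewalls, this factor is 2 whenever each ISP causes as much damage as it suffers (Corollary III.2).
- For perfect firewalls, both factors are worst-case optimal among truthful mechanisms without money, including randomized ones that can force ISPs to adopt (Theorems IV.1 and IV.2).

*Related Literature.* Seeding and mandates in the model of [1] are studied in [2]. Making outgoing protection depend on the recipient is an existing idea. It underlies mutual egress filtering [3] and the rating systems of Xu, Zhang and van der Schaar [4], the closest work in security. The latter handle imperfect monitoring, which we do not, but assume a common and known deployment cost. Naghizadeh and Liu [5] show that when security is non-excludable, no tax mechanism is always optimal, voluntary and free of deficit.

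Using degraded service as a payment is the money burning of Hartline and Roughgarden [6]. Madsen and Shmaya [7] use access restrictions to screen private costs of contributing to one shared good. Our optimization problem contains vertex cover, which has truthful approximation mechanisms with payments [8], [9], and a game with ransoms whose price of anarchy is 2 [10]. Our construction borrows the primal–dual method for vertex cover [11], its version for submodular costs [12], Clarke's pivot term [13] and Myerson's thresholds [14].

The new contributions are (a) a tight guarantee on arbitrary networks with private costs and no transfers, (b) prices that can be delivered through filtering alone, without making any ISP worse off than on its own, and (c) lower bounds showing that mandates do not improve this guarantee.

## II. System Model

Let $V=\{1,\dots,N\}$ be the set of ISPs. We write $\bar S=V\setminus S$ and $x(S)=\sum_{i\in S}x_i$. Intrusion attempts travel from ISP $j$ to ISP $i$ at rate $\lambda_{ji}\ge0$, with $\lambda_{ii}=0$ and $\Lambda_i=\sum_j\lambda_{ji}$.

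As in [1], an attempt succeeds with probability $1$ if no firewall inspects it, $\Pi_1$ if only the source's does, $\pi_0$ if only the target's does, and $\pi_1$ if both do, where
$$0\le\pi_1\le\pi_0\le\Pi_1\le1 .$$
Firewalls are *non-cooperating* if $\pi_1\ge\pi_0\Pi_1$, and *perfect* if $\Pi_1=0$.

Successful intrusions at rate $\eta$ cause ISP $i$ a loss $f_i(\eta)$. The function $f_i$ is continuous, nondecreasing and concave, with $f_i(0)=0$. The loss derived in [1] is $a\eta/(\mu+\eta)$. Adoption costs $c_i\ge0$, which covers purchase and discounted usage. Only ISP $i$ knows $c_i$, and all other parameters are public.

### A. Outcomes and Mechanisms

A firewall inspects all incoming traffic, and a prescribed fraction of the outgoing traffic to each destination. These fractions are part of the regulated product and do not affect the owner's cost. Suppose that attempts aimed at $i$ leave their sources uninspected at total rate $u$. The loss of $i$ with and without its own firewall is then
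$$A_i(u)=f_i\big(\pi_1\Lambda_i+(\pi_0-\pi_1)u\big),\qquad B_i(u)=f_i\big(\Pi_1\Lambda_i+(1-\Pi_1)u\big).$$

An *outcome* is a set $S$ of adopters together with their inspection fractions. Given $S$, the uninspected rate toward $i$ can be set anywhere between $u_i(S)=\sum_{j\notin S}\lambda_{ji}$ and $\Lambda_i$, independently for each $i$. Let $L_i(S)$ be the loss at rate $u_i(S)$, and let $L=\sum_iL_i$. By continuity, the attainable losses of $i$ form the interval
$$[L_i(S),A_i(\Lambda_i)]\ \text{ if } i\in S,\qquad [L_i(S),B_i(\Lambda_i)]\ \text{ if } i\notin S. \tag{1}$$
An ISP's *cost* is its loss, plus $c_i$ if it adopts. The *social cost* is the sum of these costs.

A *mechanism* maps reported adoption costs to outcomes. It is *truthful* if reporting $c_i$ minimizes the cost of $i$ whatever the others report. It is *voluntary* if a truthful ISP never pays more than its stand-alone cost
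$$\min\{c_i+A_i(\Lambda_i),\,B_i(\Lambda_i)\}.$$
A truthful and voluntary mechanism needs no power over the ISPs. Adoption is observable, so the firewalls can stop inspecting traffic to any ISP that opts out or departs from its assigned status. That ISP then pays at least its stand-alone cost, whatever it reported.

Let $D_i=B_i(\Lambda_i)-A_i(\Lambda_i)$, so that the willing ISPs are $W=\{i:c_i\le D_i\}$. Our two benchmarks are
$$\mathrm{OPT}=\min_{T\subseteq V}\,[c(T)+L(T)],\qquad \mathrm{OPT}_W=\min_{T\subseteq W}\,[c(T)+L(T)].$$
If $\pi_1=\pi_0$, then $A_i$ is constant and only willing ISPs can adopt voluntarily. In that case no voluntary outcome costs less than $\mathrm{OPT}_W$, even when all costs are known.

**Table I. Main notation**

| Symbol | Meaning |
|---|---|
| $A_i,\ B_i$ | loss of $i$ with and without a firewall |
| $L_i(S)$ | least loss of $i$ when $S$ adopts |
| $D_i,\ W$ | stand-alone value of the firewall; willing ISPs |
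| $F_i,\ G_i$ | the two parts of $L_i$ in (2) |
| $X_i,\ \beta$ | externality of $i$; externality ratio |
| $h_i,\ h_i+\theta_i$ | loss assigned to $i$ as an adopter and as a non-adopter |

### B. The Failure of Destination-Independent Protection

**Theorem II.1.** *For every $m\ge1$ there are three ISPs, with perfect firewalls and $f_i(\eta)=\eta$, such that each sends as many attacks as it receives, $\mathrm{OPT}_W\le1$, and the following holds. If the firewall of each ISP $j$ inspects a fixed fraction $z_j$ of the traffic to every destination, then every Nash equilibrium of the adoption game has social cost at least $m$, whatever the $z_j$ are.*

*Proof.* Let $\lambda_{12}=\lambda_{23}=m$, $\lambda_{13}=m^2$ and $\lambda_{31}=m^2+m$, with all other rates zero. Let $c=(0,1,m)$. All ISPs are willing, and the set $\{1,2\}$ has social cost $1$.

In an equilibrium, let $\nu$ be the expected uninspected fraction of ISP 1's outgoing traffic. If $\nu<1/m$, then ISP 2 does not adopt, and it attacks ISP 3 at rate $m$. Otherwise ISP 1 attacks ISP 3 at expected rate $\nu m^2\ge m$. In both cases ISP 3 pays at least $m$, whether or not it adopts. ∎

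### C. Splitting the Losses

Concave losses make adoption decisions complements, while the overlap of incoming and outgoing protection makes them substitutes. We separate the two effects. Let $s_i$ be the smaller of the left derivatives of $A_i$ and $B_i$ at $\Lambda_i$, with $s_i=0$ if $\Lambda_i=0$. Define
$$F_i(S)=\begin{cases}A_i(u_i(S)),& i\in S,\\ B_i(0)+s_iu_i(S),& i\notin S,\end{cases}\qquad G_i(u)=B_i(u)-B_i(0)-s_iu .$$
Write $F=\sum_iF_i$ and $G_i[U]=G_i(\sum_{j\in U}\lambda_{ji})$. Then
$$L_i(S)=F_i(S)+\mathbf 1_{i\notin S}\,G_i[\bar S]. \tag{2}$$

**Lemma II.2.** *Each $F_i$ is nonnegative, nonincreasing and submodular. Each $G_i[\cdot]$ is nondecreasing and submodular, with $G_i[\emptyset]=0$.*

*Proof.* By concavity, all slopes of $A_i$ and $B_i$ on $[0,\Lambda_i]$ are at least $s_i\geq0$. Hence $G_i$ is concave and nondecreasing, which gives the second claim.

For the first, we show that the drop in $F_i$ from adding an element to $S$ is nonnegative and nondecreasing in $S$. Put $u=u_i(S)$. Adding $j\ne i$ gives the drop $s_i\lambda_{ji}$ if $i\notin S$, and $A_i(u)-A_i(u-\lambda_{ji})\ge s_i\lambda_{ji}$ if $i\in S$. The latter is nonincreasing in $u$. Adding $i$ gives the drop $B_i(0)+s_iu-A_i(u)$. This is also nonincreasing in $u$, so it is at least
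$$e_i:=B_i(0)+s_i\Lambda_i-A_i(\Lambda_i). \tag{3}$$
Finally, $e_i\ge0$ because $A_i(\Lambda_i)=f_i(\pi_0\Lambda_i)\le f_i(\Pi_1\Lambda_i)=B_i(0)$. ∎

Let $Y_j=\max\{G_j(\Lambda_j),\sum_iG_i(\lambda_{ji})\}$, and define the *externality* of ISP $j$ as
$$X_j=\big[A_j(\Lambda_j)-A_j(0)-s_j\Lambda_j\big]+\sum_i\big[A_i(\lambda_{ji})-A_i(0)\big]+Y_j .$$
The *externality ratio* $\beta$ is the least number $\beta\geq1$ with $X_j\le\beta D_j$ for all $j$, or $\infty$ if there is none. It does not depend on the adoption costs. For perfect firewalls, $X_j$ is the larger of the damage that $j$ suffers and the damage that its attacks alone would cause.

## III. The Regulator's Mechanism: Setting Protection by Destination

**Theorem III.1.** *For every network in the model of Section II there is a deterministic, truthful and voluntary mechanism whose social cost $K$ satisfies, for every $c$ and every $T\subseteq V$,*
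$$K\le 2L(T)+2c(T\cap W)+\sum_{j\in T\setminus W}(c_j+X_j). \tag{4}$$
*In particular, $K\le2\,\mathrm{OPT}_W$, and $K\le(1+\beta)\,\mathrm{OPT}$ if $\beta<\infty$. The adopters and the assigned losses are computed with polynomially many arithmetic operations and evaluations of the $f_i$ and their left derivatives.*

The first consequence follows by taking $T\subseteq W$. The second follows because $X_j\le\beta D_j\le\beta c_j$ for $j\notin W$.

**Corollary III.2.** *Suppose that the firewalls are non-cooperating.*

*(a) Let $f_i(\eta)=a_i\eta$. If $\sum_ia_i\lambda_{ji}\le b\,a_j\Lambda_j$ for all $j$, where $b\ge1$, then $K\le(1+b)\,\mathrm{OPT}$.*

*(b) Let every ISP have loss $a\eta/(\mu+\eta)$, and send and receive attacks at total rate $\Lambda$. Then $\beta\le3(1+\Lambda/\mu)$, and $\beta\le1+\Lambda/\mu$ if $\pi_1=\pi_0$.*

*Proof.* (a) Non-cooperation gives $\pi_0-\pi_1\le1-\Pi_1$, so $s_i=a_i(\pi_0-\pi_1)$. Hence
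$$X_j\le(1-\Pi_1)\max\Big\{a_j\Lambda_j,\sum_ia_i\lambda_{ji}\Big\}\le b(1-\pi_0)a_j\Lambda_j=bD_j.$$

(b) By concavity, $X_j\le2\Lambda A_j'(0)+\Lambda B_j'(0)$. With $\xi=\Lambda/\mu$,
$$\Lambda A_j'(0)=\frac{a\xi(\pi_0-\pi_1)}{(1+\pi_1\xi)^2},\qquad \Lambda B_j'(0)=\frac{a\xi(1-\Pi_1)}{(1+\Pi_1\xi)^2}.$$
Since $\pi_1\ge\pi_0^2$ and $\Pi_1\ge\pi_0$, each is at most $a\xi(1-\pi_0)/(1+\pi_0\xi)=(1+\xi)D_j$. The first vanishes if $\pi_1=\pi_0$. ∎

To see the idea behind the theorem, take two ISPs with perfect firewalls that attack each other heavily, and let $c_1<c_2$. ISP 1 adopts, and lets through just enough attacks to cost ISP 2 the amount $c_1$. Neither gains by lying, and the social cost is $2c_1$.

In general, ISP $i$ will face two options that do not depend on its report: adopt and lose $h_i$, or abstain and lose $h_i+\theta_i$. The difficulty is to keep these losses inside the intervals (1) while bounding their sum.

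### A. Step 1: The Loss Offered to an Adopter

For $x\in(-\infty,\infty]^V$ and $I\subseteq V$, define
$$\Phi_I(x)=\min_{R\subseteq V}\Big[x(R)+\sum_{i\in I}F_i(R)\Big],\qquad \Phi=\Phi_V,\qquad H_i=\Phi-\Phi_{V\setminus\{i\}}.$$
By submodularity, the sets attaining $\Phi(x)$ are closed under union. Let $R[x]$ be the largest. For $x\le x'$ and any sets $Q,R$,
$$x(Q\cup R)+x'(Q\cap R)\le x(Q)+x'(R). \tag{5}$$
We use two standard facts (cf. [15]).

- **(R1)** If $x\le x'$, then $R[x]\supseteq R[x']$. Indeed, (5) and submodularity show that $R[x]\cup R[x']$ attains $\Phi(x)$.
- **(R2)** Raising entries outside $R[x]$ changes neither $R[x]$ nor $\Phi(x)$. Lowering entries inside $R[x]$ does not change $R[x]$. In both cases, no set gains on $R[x]$.

**Lemma III.3.** *If $x\le x'$ and $i\notin I$, then*
$$H_i(x)\le\Phi_{I\cup\{i\}}(x')-\Phi_I(x').$$
*In particular, $H_i$ is nondecreasing. If also $x_i=0$ and $x_i'=\infty$, then $e_i$ may be subtracted from the right side.*

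*Proof.* Let $Q$ attain $\Phi_{V\setminus\{i\}}(x)$ and let $R$ attain $\Phi_{I\cup\{i\}}(x')$. Bound $\Phi(x)$ using $Q\cup R$, and $\Phi_I(x')$ using $Q\cap R$. Now add (5) and the following inequalities:

- $F_j(Q\cup R)+F_j(Q\cap R)\le F_j(Q)+F_j(R)$ for $j\in I$;
- $F_j(Q\cup R)\le F_j(Q)$ for $j\notin I\cup\{i\}$;
- $F_i(Q\cup R)\le F_i(R)$.

The result is $\Phi(x)+\Phi_I(x')\le\Phi_{V\setminus\{i\}}(x)+\Phi_{I\cup\{i\}}(x')$, as claimed. If $x_i=0$ and $x'_i=\infty$, then $i\notin R$ and we may take $i\in Q$. By (3), the last inequality in the list then improves by $e_i$. ∎

Given reports $c$, let $\hat c_i=c_i$ for $i\in W$ and $\hat c_i=\infty$ otherwise. Write $x^{(i)}$ for $x$ with its $i$th entry replaced by $0$. The mechanism sets
$$h_i=H_i(\hat c^{(i)}),$$
which does not depend on the report of $i$. These numbers satisfy
$$F_i(R[\hat c^{(i)}])\le h_i\le A_i(\Lambda_i), \tag{6}$$
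$$h(V)+e(\bar W)\le\Phi(\hat c). \tag{7}$$
For the left side of (6), use $R[\hat c^{(i)}]$ to bound $\Phi_{V\setminus\{i\}}(\hat c^{(i)})$. For the right side, take a set containing $i$ that attains $\Phi_{V\setminus\{i\}}(\hat c^{(i)})$, and use it to bound $\Phi(\hat c^{(i)})$. For (7), apply Lemma III.3 with $x=\hat c^{(i)}$, $x'=\hat c$ and $I=\{1,\dots,i-1\}$. The sum over $i$ telescopes, and $\Phi_\emptyset(\hat c)=0$.

### B. Step 2: Selecting the Adopters

Call $i$ *eligible* if $c_i+h_i\le B_i(\Lambda_i)$. From now on, let $x_i=c_i$ for eligible $i$ and $x_i=\infty$ otherwise. Willing ISPs are eligible by (6), so $c\le x\le\hat c$.

The mechanism runs a clock that raises *prices* $\ell_i$ and *link charges* $g_{ji}$ from zero. At each moment the selected set is $S=R[x-\ell]$, which can only grow by (R1). The charges always satisfy
$$\sum_{j\in U}g_{ji}\le G_i[U]\qquad\text{for all } i\in V,\ U\subseteq V. \tag{8}$$
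A set $U$ is *tight for $i$* if equality holds. By submodularity, a union of sets tight for $i$ is tight for $i$.

A link $j\to i$, with $j\ne i$, is *open* if $i,j\notin S$ and $j$ lies in no set tight for $i$. Only open links have their charges raised, so a closed link never reopens. While open links exist, the clock runs one of two kinds of phase.

- **Cycle phase.** If the open links contain a simple directed cycle, choose one. Raise $g$ on its links and $\ell$ on its vertices, all at unit rate.
- **Sink phase.** Otherwise, choose an open link $j\to i$ such that no open link leaves $i$. Raise $g_{ji}$, $\ell_i$ and $\ell_j$ at unit rate. If an open link enters $j$, also raise the charge of one such link at unit rate.

Choices follow a fixed rule that depends only on the set of open links. A phase ends as soon as a link closes or $S$ grows. There are therefore at most $N^2$ phases, each of finite length by (8). The final set $S$ adopts.

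Let $S_0=R[x]$ be the initial set. During a phase, prices rise only outside the current $S$, and the phase ends once a set not contained in $S$ ties with it. So $\Phi(x-\ell)$ never changes. It follows that **$S_0$ attains $\Phi(x-\ell)$ at all times, and $\ell=0$ on $S_0$.** Comparing $S_0$ with $S_0\cup\{i\}$ shows that $x-\ell\ge0$.

Since $(x-\ell)^{(j)}\le\hat c^{(j)}$, (R2) and (R1) now give, at all times,
$$j\in R[x-\ell]\ \Longrightarrow\ R[\hat c^{(j)}]\subseteq R[x-\ell]. \tag{9}$$

**Lemma III.4.** *When the clock stops:*

*(a) $\ell_i\ge G_i[\bar S]$ for every $i\notin S$;*

*(b) $\ell(\bar T)\le\ell(T)+2\sum_{i\notin T}G_i[\bar T]$ for every $T\subseteq V$;*

*(c) $\ell_v\le Y_v$ for every $v$;*

*(d) $\Phi(\hat c)\le c(T)-\ell(T)+F(T)$ for every $T\subseteq W$.*

*Proof.* (a) No link is open, so the union $U$ of the sets tight for $i$ contains $\bar S\setminus\{i\}$. At any moment at most one link entering $i$ is raised, and $\ell_i$ rises with it. Hence $G_i[\bar S]\le G_i[U]=\sum_{j\in U}g_{ji}\le\ell_i$.

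(b) We define link weights $w\le g$. A cycle phase of length $\delta$ adds $\delta/2$ to each link of its cycle. A sink phase of length $\delta$ adds $\delta$ to its link $j\to i$. Then $\ell_v$ is the total weight of the links that enter or leave $v$. So $\ell(\bar T)-\ell(T)$ is at most twice the weight of the links inside $\bar T$. Now apply (8) with $U=\bar T$.

(c) Whenever $\ell_v$ rises, so do the charges of one link entering $v$ and one link leaving $v$, with two exceptions:

- an entering link is raised, and no open link leaves $v$;
- a leaving link is raised, and no open link enters $v$.

Since links never reopen, either exception rules out any later occurrence of the other. Hence $\ell_v\le\sum_jg_{jv}$ or $\ell_v\le\sum_ig_{vi}$. By (8), both sums are at most $Y_v$.

(d) Let $\Psi(R)=(x-\ell)(R)+F(R)$. Since $S_0$ minimizes $\Psi$, submodularity gives $\Psi(T)\ge\Psi(T\cap S_0)$. On $T$ we have $x=\hat c=c$, and on $S_0$ we have $\ell=0$. Therefore $\Psi(T\cap S_0)\ge\Phi(\hat c)$. ∎

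### C. Step 3: Assigning the Losses

The report of one ISP can change the eligibility of others. The next lemma shows that this has no effect until the ISP is itself selected.

**Lemma III.5.** *Fix the other reports, and let $t<t'$ be two reports of ISP $k$. The two runs of the clock coincide until $k$ is selected in the run with report $t$. If that never happens, they coincide throughout.*

*Proof.* Mark the quantities for $t'$ with a prime. We have $\hat c\le\hat c'$, so $h\le h'$ by Lemma III.3, and hence $x\le x'$.

Suppose that $x_j\ne x_j'$ for some $j\ne k$. Then $h_j<h_j'$. This forces $k\in R[\hat c^{(j)}]$. Otherwise, by (R2), raising the report would leave $\Phi(\hat c^{(j)})$ unchanged. It cannot lower $\Phi_{V\setminus\{j\}}(\hat c^{(j)})$, so we would have $h_j'\le h_j$.

By (9), as long as $k\notin R[x-\ell]$, no such $j$ lies in $R[x-\ell]$. Thus $x$ and $x'$ differ only outside this set, and (R2) gives $R[x'-\ell]=R[x-\ell]$. The clock depends on the reports only through this set. ∎

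ISP $k$ is selected if it reports $0$. By the lemma, the reports at which it is selected form an interval. Let $\theta_k$ be the supremum of that interval, which depends only on the other reports. **The mechanism assigns the loss $h_k$ to each $k\in S$, and the loss $h_k+\theta_k$ to each $k\notin S$.**

**Lemma III.6.** *These losses are attainable, and the mechanism is truthful and voluntary.*

*Proof.* We check (1). For $k\in S$, (9) and (6) give
$$L_k(S)=F_k(S)\le F_k(R[\hat c^{(k)}])\le h_k\le A_k(\Lambda_k).$$
Only eligible ISPs are selected, so every $k$ satisfies
$$h_k+\theta_k\le B_k(\Lambda_k). \tag{10}$$

Now let $k\notin S$ and consider any report $t>\theta_k$. By Lemma III.5 it produces the same final $S$ and $\ell$. If $k$ is ineligible at $t$, then $t+h_k>B_k(\Lambda_k)\ge L_k(S)$. Otherwise, let $y=x-\ell$ at the end of that run, so that $y_k=t-\ell_k\geq0$ and $y^{(k)}\le\hat c^{(k)}$. We have
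$$\Phi(y^{(k)})\ge\Phi(y)-y_k,\qquad \Phi_{V\setminus\{k\}}(y^{(k)})\le\Phi(y)-F_k(S),$$
where the second bound uses the set $S$. Hence $h_k\ge H_k(y^{(k)})\ge F_k(S)-y_k$. Lemma III.4(a) and (2) give
$$t+h_k\ge F_k(S)+\ell_k\ge L_k(S).$$
Letting $t\downarrow\theta_k$ yields $h_k+\theta_k\ge L_k(S)$.

Whatever it reports, ISP $k$ pays either $h_k+c_k$ or $h_k+\theta_k$, and the true report obtains the smaller. By (6) and (10), this is at most its stand-alone cost. ∎

### D. Bounding the Social Cost

Let $p_k=\min\{c_k,\theta_k\}$, so that $K=h(V)+p(V)$. Below, $\ell$ denotes the final prices under truthful reports.

**Lemma III.7.** *For every $T\subseteq V$, we have $p(\bar T)\le\ell(\bar T)+F(T)$.*

Each threshold $\theta_k$ is defined by a different hypothetical run. The proof finds a single vector that bounds all of them.

*Proof.* Put $d_i=\max\{c_i-\ell_i,0\}$ and $P(U)=F(\bar U)-F(V)\geq0$. Let $\gamma$ be a coordinatewise maximal vector subject to
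$$0\le\gamma\le d,\qquad \gamma(U)\le P(U)\ \text{ for all } U\subseteq V.$$
Since $\gamma(\bar T)\le P(\bar T)\le F(T)$, it suffices to show that $p_k\le\ell_k+\gamma_k$ for every $k$. This is clear if $\gamma_k=d_k$. Otherwise, maximality gives a set $U\ni k$ with $\gamma(U)=P(U)$.

If $k\in S$, let $t=c_k$. If $k\notin S$, let $t$ be any report at which $k$ is selected, so that $t<c_k$. In the run with report $t$, let $y$ be the vector $x$ minus the prices at the moment $k$ is selected. These prices are at most $\ell$, by Lemma III.5 when $k\notin S$. Also $y\ge0$. Consequently
$$y_k\ge t-\ell_k,\qquad y_i\ge d_i\ge\gamma_i\quad(i\ne k).$$
Let $R=R[y]$, which contains $k$. The optimality of $R$ and the submodularity of $F$ give
$$\begin{aligned}y(R\cap U)&\le F(R\cap\bar U)-F(R)\le F(\bar U)-F(\bar U\cup R)\\&=P(U)-P(U\setminus R)\le\gamma(U)-\gamma(U\setminus R)=\gamma(R\cap U).\end{aligned}$$
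Hence $y_k\le\gamma_k$, and so $t\le\ell_k+\gamma_k$. Taking the supremum over the allowed $t$ proves the claim. ∎

*Proof of Theorem III.1.* By Lemma III.6, only (4) and the running time remain. Let $T'=T\cap W$, $Z=T\setminus W$ and $\Gamma=\sum_{i\notin T}G_i[\bar T]$. Then $L(T)=F(T)+\Gamma$ by (2). From (7) and Lemma III.4(d),
$$h(V)\le c(T')-\ell(T')+F(T')-e(Z).$$
From $p\le c$, Lemma III.7 and Lemma III.4(b),
$$p(V)\le c(T)+\ell(T)+2\Gamma+F(T).$$
Submodularity gives $F(T')\le F(T)+\sum_{j\in Z}P(\{j\})$, where
$$P(\{j\})=B_j(0)-A_j(0)+\sum_i\big[A_i(\lambda_{ji})-A_i(0)\big].$$
Combining these three bounds,
$$K\le2L(T)+2c(T')+\sum_{j\in Z}\big[c_j+P(\{j\})-e_j+\ell_j\big].$$
By (3) and Lemma III.4(c), $P(\{j\})-e_j+\ell_j\le X_j$. This proves (4).

For the running time, recall that a submodular function can be minimized with polynomially many evaluations and arithmetic operations [16]. This computes each $\Phi_I$, each $R[\cdot]$ and the slack of each link in (8). Within a phase, the minimum of $(x-\ell)(R)+F(R)$ over $R\not\subseteq S$ is a concave, piecewise linear function of time, when finite. Its slopes lie in $\{0,-1,\dots,-N\}$, so Newton's method finds the first tie in $O(N)$ iterations.

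It remains to compute $\theta_k$ for $k\notin S$. By Lemma III.5 and (R1), $k$ is selected at report $t$ exactly when $k\in R[x(t)-\ell]$, where $x(t)$ is the vector $x$ for that report. Each $h_j$ is constant for $t>D_k$. For $t\le D_k$ it is a difference of two computable functions of the form $\min\{a,b+t\}$. We can therefore list the at most $N+1$ intervals of $t$ on which the eligible set is constant. On each, selection is decided by comparing the best set containing $k$ with the best set avoiding $k$. ∎

## IV. The Price of Doing without Money

We now give the regulator more power. In the first two views it may randomize, it need only be truthful in expectation, and it need not be voluntary. In particular, it may mandate adoption.

### A. View 1: Mandates and the Willing Optimum

**Theorem IV.1.** *Let the firewalls be perfect. Take any network containing ISPs $i\ne j$ with $f_i(\lambda_{ji})>0$ and $D_j>0$. For $\rho<2$, no such mechanism has expected social cost at most $\rho\,\mathrm{OPT}_W$ for all $c$.*

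So 2 is the exact optimal factor on each of these networks. The proof applies the envelope argument of [14] to exponential costs, in the spirit of [6].

*Proof.* Let $c_i$ and $c_j$ be independent and exponential with mean $\epsilon$, and let all other costs be zero. For $k\in\{i,j\}$, let $q_k(t)$ be the probability that $k$ adopts given $c_k=t$, and let $J_k(t)$ be its expected cost.

Truthfulness gives $J_k(t')\le J_k(t)+(t'-t)q_k(t)$ for all $t,t'$. Hence $J_k(t)=J_k(0)+\int_0^tq_k$, with $J_k(0)\ge0$. It follows that
$$\mathbb E\,J_k(c_k)\ge\int_0^\infty q_k(t)e^{-t/\epsilon}\,dt=\epsilon\,\mathbb P\{k\text{ adopts}\}.$$
Let $q_0$ be the probability that neither adopts, and let $\omega=f_i(\lambda_{ji})$. The expected social cost is at least $\epsilon(1-q_0)$, and also at least $\omega q_0$. So it is at least $\epsilon/(1+\epsilon/\omega)$.

If both ISPs are willing, letting everyone but the costlier of the two adopt removes all losses. Therefore
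$$\mathbb E\,\mathrm{OPT}_W\le\epsilon/2+2L(\emptyset)\,e^{-\min\{D_i,D_j\}/\epsilon}.$$
Since $D_i\ge\omega>0$, letting $\epsilon\to0$ gives $\rho\ge2$. ∎

### B. View 2: Mandates and the Unrestricted Optimum

**Theorem IV.2.** *For every finite $\beta\ge1$ there is a network with two ISPs, perfect firewalls, linear losses and externality ratio $\beta$ on which no such mechanism guarantees $\rho\,\mathrm{OPT}$ with $\rho<1+\beta$.*

Intuitively, a mandate must exempt an ISP whose cost is enormous, and any ISP can claim that exemption.

*Proof.* Let $f_i(\eta)=\eta$, $\lambda_{12}=\beta$ and $\lambda_{21}=1$. Then $D_1=1$ and $D_2=X_1=X_2=\beta$, so the externality ratio is $\beta$. Suppose that a mechanism guarantees the factor $\rho$. Since $\mathrm{OPT}\le1+\beta$ always, an ISP that reports $M$ adopts with probability at most $\delta=\rho(1+\beta)/M$.

Take $c=(t,M)$ with $t>1$, and let $q$ be the probability that ISP 1 adopts. Its expected cost is at least $tq+(1-q-\delta)$. By reporting $M$ it would pay at most $1+\delta(t-1)$. Truthfulness thus gives $q\le\delta t/(t-1)$.

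As $M\to\infty$, the probability that nobody adopts tends to one, and that outcome costs $1+\beta$. Since $\mathrm{OPT}\le t$, we get $\rho\ge(1+\beta)/t$. Now let $t\downarrow1$. ∎

### C. View 3: A Fully Informed Regulator

A regulator that knows all costs and can mandate adoption must still compute a deployment. Take a graph without isolated vertices, with unit attack rates in both directions on each edge, perfect firewalls, $f_i(\eta)=\eta$ and $c_i=1$. Then $W=V$ and $\beta=1$.

Here $c(T)+L(T)$ equals $|T|$ plus twice the number of uncovered edges. So $\mathrm{OPT}$ is the vertex cover number, and every outcome yields a cover no larger than its social cost. Under the Unique Games Conjecture, approximating vertex cover within any constant below 2 is NP-hard [17]. A recent preprint states this hardness unconditionally [18]. The same hardness therefore applies to improving our factor 2 with full information.

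## V. Conclusion

We studied bidirectional firewalls whose outgoing inspection can be set per destination, for non-propagating attacks with known rates and concave losses. Regulating such firewalls elicits private adoption costs and attains the factors $2$ and $1+\beta$ without payments or compulsion. Among truthful mechanisms without money, the power to mandate adoption improves neither worst-case factor.

The lower bounds use perfect firewalls, so better factors may hold for particular imperfect ones. The mechanism also needs a coordinator and observable adoption, and it deliberately leaves some attacks unfiltered. Imperfect monitoring, private loss functions and self-propagating attacks remain open. The last needs a new idea, since an attack let through to one ISP would then harm others.
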